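\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

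\title[A fourth power law for correcting a diffusion model]
{A fourth power law for the evaluation cost of correcting a Lipschitz
diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multilevel and unbiased Monte Carlo methods rest on the rule that a
correction of size $\eta$ can be estimated to accuracy $\epsilon$ from
about $(\eta/\epsilon)^2$ samples. We examine this rule for stochastic
differential equations in a fixed dimension $d$, whose coefficients and
payoff are bounded, Lipschitz and uniformly within $\eta$ of a known
model. No ellipticity is assumed, and only evaluations of the unknown
data are counted as cost. A new multilevel scheme attains root mean
square error $\epsilon$ with $O((\eta/\epsilon)^4\epsilon^{-\nu})$
evaluations, for any $\nu>0$. The exponent four is sharp for $d\ge4$:
every randomised algorithm needs $(\eta/\epsilon)^{4-\nu}$ evaluations
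in the worst case, when $\eta/\epsilon$ is large but below a small power
of $1/\eta$ depending on $\nu$. The hard equations are driven by one
Brownian motion, and run nested single term estimators internally. The
construction also shows that without a known model, and in all
sufficiently high dimensions, no algorithm attains the rate
$n^{-1/2-1/d}$ of Lipschitz integration.
\end{abstract}

\maketitle
\sloppy

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Multilevel Monte Carlo (MLMC) computes an expectation as a cheap
approximation plus a sequence of small corrections
\citep{heinrich,giles}. The unbiased estimators of \citet{mcleish} and
\citet{rhee-glynn} choose the corrections at random. \citet{vihola}
showed that stratifying this choice makes them asymptotically as
efficient as MLMC, essentially whenever MLMC has the square root rate.

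These methods share one accounting rule. A correction of size $\eta$ has
variance of order $\eta^2$, so $(\eta/\epsilon)^2$ samples of it give
accuracy $\epsilon$. The same rule underlies multifidelity methods
\citep{pwg}, and it explains how the square root rate is beaten in
numerical integration. A Lipschitz function on $[0,1]^d$ is known up to
$\eta\approx n^{-1/d}$ after $n$ evaluations, and $n$ further
evaluations give its integral up to $n^{-1/2-1/d}$. This is also the
rate of stratified sampling, and it is optimal \citep{bakhvalov}.

\citet{vihola} proposes to combine unbiased estimators for stochastic
differential equations (SDEs) with further variance reduction. We ask
how far any such method can go. A sample of a correction is now a whole
path, so its cost matters as much as its variance. Suppose that a
Lipschitz SDE is within $\eta$ of a model that is known completely. How
many evaluations of the true coefficients are needed for accuracy
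$\epsilon$?

If only the drift and the payoff need correcting, about
$(\eta/\epsilon)^2$ evaluations suffice. For the diffusion coefficient,
it is not clear that the ratio $\eta/\epsilon$ controls the cost at all.
The unknown part may oscillate on the scale $\eta$, and then following
its stochastic integral along a single path takes about $\eta^{-2}$ time
steps.

We prove two main results. The ratio does control the number of
evaluations: $(\eta/\epsilon)^4$ of them suffice, up to an arbitrarily
small power of $1/\epsilon$ (Theorem \ref{thm:upper}). In each dimension
$d\ge4$, the exponent four in this statement cannot be lowered by any
adaptive randomised algorithm, biased or not (Theorem \ref{thm:lower}).

The lower bound comes from the comparison at the centre of
\citet{vihola}, between a sum and its single term estimator. If the sum
consists of $K$ signs, the estimator equals $\pm K$. The estimation
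error therefore has mean zero, and yet it is congruent to the true sum
modulo $K$. We build an It\^o integral that accumulates such errors.

Square root corrections of a deterministic approximation are known to be
optimal or nearly optimal for ordinary differential equations
\citep{heinrich-milla}, and in many cases for parabolic equations with
unknown drift \citep{petras-ritter}. \citet{jacot} corrects an
approximate drift at randomly chosen Euler steps. Parametrix estimators
also correct the diffusion coefficient at a few random times, but they
need ellipticity \citep{bally-kh,hltt}. Lower bounds for SDE
expectations are known for functionals on path space \citep{cdmr}, and
for coefficients without a global Lipschitz bound, where convergence may
be arbitrarily slow \citep{mgy}. For randomised algorithms, final value
payoffs and Lipschitz data in a fixed dimension, we know of no earlier
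lower bound beyond that for integration.

Section \ref{sec:setting} fixes the cost model and treats the drift.
Sections \ref{sec:upper} and \ref{sec:level} present the new scheme, and
Section \ref{sec:lower} the lower bound. Section \ref{sec:cons} derives
consequences for unbiased estimators, for It\^o integrals of H\"older
functions, and for SDEs without a known model. Section \ref{sec:disc}
discusses the limitations. The longer proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and
$\{x\}$ for the fractional part of $x$. Positive constants $c$ and $C$
may change from line to line. They may depend on dimensions and on fixed
parameters such as $\nu$, but not on $\eta$, $\epsilon$ or the model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Correction of a known model}
\label{sec:setting}

\begin{definition}[Models]
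The class $\cL$ consists of the triples $D=(\mu,\sigma,f)$ of functions
on $\R^d$, with values in $\R^d$, $\R^{d\times m}$ and $\R$, each of
which is bounded by $1$ and $1$-Lipschitz. The quantity of interest is
$I(D)\defeq\E f(X_1)$, where
\[
  \ud X_t=\mu(X_t)\ud t+\sigma(X_t)\ud B_t,\qquad X_0=0,
\]
and $B$ is an $m$-dimensional Brownian motion. For a known model
$D_0=(\mu_0,\sigma_0,f_0)\in\cL$, the class $\cL(D_0,\eta)$ consists of
those $D\in\cL$ whose three components are uniformly within $\eta$ of
those of $D_0$.
\end{definition}

\begin{definition}[Cost]
An algorithm evaluates $D$ at points chosen one after another, using
random numbers and the earlier answers, and stops almost surely with an
estimate of $I(D)$. All other measurable operations are free. Its
\emph{error} and \emph{cost} on a class $\mathcal C$ are the suprema
over $\mathcal C$ of the root mean square error and of the expected
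number of evaluations. We denote by $\comp(\mathcal C,\epsilon)$ the
infimum of the costs of algorithms with error at most $\epsilon$.
\end{definition}

A lower bound in this model also holds when further operations are
charged. An upper bound says how much information about $D$ is needed.
The following benchmark uses only standard ideas
\citep[cf.][]{giles,heinrich-milla,jacot}.

\begin{proposition}
\label{prop:drift}
Suppose that the diffusion coefficient $\sigma=\sigma_0$ is known.
\begin{enumerate}[(i)]
\item On $\cL(D_0,\eta)$, error $\epsilon\le\eta$ is attained at cost
$C(\eta/\epsilon)^2\log^2(2\eta/\epsilon)$.
\item On $\cL$, error $Cn^{-1/2-1/d}(\log n)^{3/2}$ is attained at cost
$n\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Pi^i$ be independent Poisson processes with rates $2^i$, and let
\[
  \ud X^i_t=\mu_0(X^i_t)\ud t+\sigma(X^i_t)\ud B_t
   +2^{-i}(\mu-\mu_0)(X^i_{t-})\,\ud\Pi^i_t,\qquad X^i_0=0,\quad i\ge1.
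\]
This is the equation of $X$, perturbed by a martingale with second
moment at most $\eta^22^{-i}$. Gronwall's lemma gives
$\E|X^i_1-X_1|^2\le C\eta^22^{-i}$. Put $Y_i\defeq f(X_1^i)$, and let
$Y_0$ be the payoff of the known model, driven by the same $B$. Then $\E
Y_0$ is known, and $Y_i-Y_{i-1}$ has second moment at most
$C\eta^22^{-i}$ and cost at most $C2^i$. MLMC with
$J=\lceil\log_2(C\eta^2/\epsilon^2)\rceil$ levels and $J2^{J-i}$ samples
on level $i$ gives (i).

For (ii), compose $\mu$ and $f$ with the projection onto a centred cube
of side $C\sqrt{\log n}$. This changes $I(D)$ by at most $n^{-2}$,
because $X$ has bounded coefficients. Evaluate on a grid of at most
$n/2$ points in the cube. Kirszbraun's extension theorem then gives a
known model with $\eta\le Cn^{-1/d}\sqrt{\log n}$, and (i) applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
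\section{General correction scheme}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
For all $d,m\ge1$ and $\nu>0$ there is $C$ such that, for all
$D_0\in\cL$ and $0<\epsilon\le\eta\le1$,
\[
  \comp\big(\cL(D_0,\eta),\epsilon\big)
  \le C(\eta/\epsilon)^4\epsilon^{-\nu}.
\]
The same holds if the bound and the Lipschitz constant in the definition
of $\cL$ are any fixed numbers.
\end{theorem}

For comparison, MLMC with the Euler scheme costs
$O(\epsilon^{-2}\log^2\epsilon)$. Theorem \ref{thm:upper} improves on
this by a power of $\epsilon$ when $\epsilon=\eta^a$ with $1\le a<2$.

In the proof we may assume that $\epsilon$ is small and $\nu\le1/2$. Put
\[
  \lambda\defeq\epsilon^{-\nu},\qquad T\defeq\lceil\epsilon^{-6}\rceil,
  \qquad h\defeq1/T,\qquad H\defeq(3d+2)\log T,
\]
and let $\xi_1,\ldots,\xi_T$ be independent and uniform on $\{-1,1\}^m$.

\begin{definition}[Guide chain]
Let $\Gamma(y,\xi)$ be $y+h\mu_0(y)+\sqrt h\sigma_0(y)\xi$, rounded to
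the grid $h^2\Z^d$. Put $\cG_0\defeq\{0\}$ and
$\cG_k\defeq\Gamma(\cG_{k-1}\times\{-1,1\}^m)$. The \emph{guide chain}
starts at $G_0=0$. With probability $1-h^2$ it moves to
$G_k=\Gamma(G_{k-1},\xi_k)$, and otherwise it restarts from a uniform
point of $\cG_k$. The restarts use independent random numbers.
\end{definition}

The law of this chain is known. The sets $\cG_k$ lie in a ball of radius
$Ch^{-1/2}$, and so have at most $h^{-3d}$ points. The restarts
therefore ensure that
\begin{equation}
  \P(G_l=y'\mid G_k=y)\ge e^{-H}
  \qquad\text{for } k<l,\ y\in\cG_k,\ y'\in\cG_l.
  \label{eq:minor}
\end{equation}
Each level of the scheme describes a small deviation from the guide
chain.

\begin{condition}
\label{cond:level}
We have $\epsilon/2\le\rho\le\eta$. The process $Z$ takes values in
$\R^{d'}$ with $d'\le2d$, starts at $0$, and satisfies
\[
  Z_k=Z_{k-1}+r(G_{k-1},Z_{k-1},\xi_k),\qquad
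  r(y,z,\xi)=h\beta(y,z)+\sqrt h\,s(y,z)\xi.
\]
The coefficients and the payoff $F(y,z)$ are smooth in $z$, with
\[
  |\beta|+|s|\le C\lambda\eta,\qquad |F|\le C\lambda\rho,\qquad
  |\partial_z^\alpha(\beta,s,F)|\le C_\alpha\rho^{1-|\alpha|}
  \quad(|\alpha|\ge1).
\]
Their values and $z$-derivatives at any one point can be computed from
$C$ evaluations of $D$.
\end{condition}

Let $\rho_i\defeq2^{-i}\eta$, and let $J\ge1$ be the first index with
$\rho_J\le\epsilon$.

\begin{lemma}
\label{lem:levels}
There are a known number $I_0$ and pairs $(Z^i,F_i)$, satisfying
Condition \ref{cond:level} with $\rho=\rho_i$, such that
\[
  \Big|I(D)-I_0-\sum_{i=1}^J\E F_i(G_T,Z^i_T)\Big|\le C\epsilon.
\]
\end{lemma}

\begin{proposition}
\label{prop:level}
Under Condition \ref{cond:level}, there is an estimator $\Delta$ with
cost at most $C\lambda^8H^2(\eta/\rho)^4$ such that
\[
  |\E\Delta-\E F(G_T,Z_T)|\le C\epsilon^2
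  \qquad\text{and}\qquad \E\Delta^2\le C\lambda^2\rho^2.
\]
\end{proposition}

Lemma \ref{lem:levels} is a smoothing argument, given in Appendix
\ref{app:levels}. The estimator $\Delta$ is constructed in the next
section.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Add to $I_0$ the averages of $n_i=\lceil
J\lambda^2\rho_i^2/\epsilon^2\rceil$ independent copies of the level $i$
estimator, for $i=1,\ldots,J$. The bias is at most $C\epsilon$ and the
variance at most $C\epsilon^2$. Since $J\le CH$, the cost is at most
\[
  C\lambda^{10}H^3\sum_{i=1}^J\frac{\eta^4}{\rho_i^2\epsilon^2}
  \le C\lambda^{10}H^3(\eta/\epsilon)^4.
\]
Now replace $\nu$ by $\nu/11$ and $\epsilon$ by $\epsilon/C$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Level estimators}
\label{sec:level}

The estimator samples the guide chain only at the ends of time blocks.
It carries a point $z$ and a linear functional on Taylor polynomials at
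$z$, which plays the role of a signed weight.

Put $w\defeq\rho/\lambda$ and $a\defeq\lambda\eta/w$, so that $1\le
a\le2\epsilon^{-2}$. Fix an integer $p\ge8/\nu$. Let $\cP$ be the space
of polynomials on $\R^{d'}$ of degree at most $p$, with a fixed
Euclidean norm. Functionals $\ell\in\cP^*$ are written as row vectors,
and $\|\cdot\|$ denotes the induced norms. Define operators on $\cP$ by
$(S_bq)(v)\defeq q(v+b)$ and
\[
  M(y,z,\xi)q\defeq\text{the degree $p$ Taylor polynomial at $0$ of }
  v\mapsto q\big(v+r(y,z+wv,\xi)/w\big).
\]

Divide the $T$ steps into blocks of $n\defeq\lfloor c_0/(a^2Hh)\rfloor$
steps, where $c_0$ is a small constant, and put $\delta\defeq nh$. Then
$c_0/2\le a^2H\delta\le c_0$. The last block may be shorter, which
affects none of the bounds below. Within a block we number the times
$0,\ldots,n$, fix $z$, and condition on the initial state $G_0=y$. Write
\[
  M_j\defeq M(G_{j-1},z,\xi_j),\qquad
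  \Psi_j(y')\defeq\E[M_1\cdots M_j\mid G_j=y'].
\]

\begin{lemma}
\label{lem:bridge}
For all $y$, $y'$ and $z$ there is an unbiased estimator $\hat\Psi$ of
$\Psi_n(y')$ with $\E\|\hat\Psi-\Psi_n(y')\|^2\le C\delta$ and cost at
most $C/\delta$.
\end{lemma}

The reason is that conditioning on the endpoint costs at most $H$ in
relative entropy, so it gives the noise a drift of bounded energy
\citep[cf.][]{follmer}. This takes the place of the heat kernel bounds
used by parametrix methods.

A \emph{representation} of $\ell\in\cP^*$ is a finitely supported random
pair $(b,\ell')$ such that $|b|\le1$ and $\E[\ell'S_b]=\ell$. Let
$\varphi(\ell)$ be the infimum of $\E\|\ell'\|^2$ over all
representations. Then $c\|\ell\|^2\le\varphi(\ell)\le\|\ell\|^2$. If
$(b,\ell')$ represents $\ell$, then
\begin{equation}
  (b,\ell'+eS_{-b})\quad\text{represents}\quad\ell+e,
  \qquad e\in\cP^*.
  \label{eq:perturb}
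\end{equation}
For each $\ell$, fix a representation with
$\E\|\ell'\|^2\le(1+\delta)\varphi(\ell)$. By homogeneity,
\eqref{eq:perturb} and a finite net of the unit sphere, this can be done
measurably.

\begin{definition}[Level estimator]
\label{def:estimator}
Start from $y=0$, $z=0$ and the functional $\ell q=q(0)$. In each block:
\begin{enumerate}[(i)]
\item Draw the endpoint $y'$ of the guide chain started at $y$.
\item Compute $\hat\Psi$ from Lemma \ref{lem:bridge}.
\item Draw $(b,\ell')$ from the fixed representation of $\ell\hat\Psi$,
and replace $(y,z,\ell)$ by $(y',z+wb,\ell')$.
\end{enumerate}
After the last block, let $\Delta$ be $\ell$ applied to the degree $p$
Taylor polynomial at $0$ of $v\mapsto F(y,z+wv)$.
\end{definition}

Signed weights usually grow exponentially in the number of steps. Here
they do not. The true dynamics provide one good representation of
$\ell\hat\Psi$. The algorithm cannot compute that representation, but
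the one it uses is nearly optimal, and so is almost as good.

\begin{lemma}
\label{lem:stable}
In each block,
$\E[\|\ell'\|^2\mid y,z,\ell]\le(1+C\delta)\|\ell\|^2$.
\end{lemma}

There are about $1/\delta$ blocks, each with cost $C/\delta$, and this
gives the fourth power. Lemmas \ref{lem:bridge} and \ref{lem:stable} and
Proposition \ref{prop:level} are proved in Appendix \ref{app:level}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Single term estimators inside a diffusion}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $d\ge4$, $m\ge1$ and $\nu>0$. There are $c,C>0$ such that, whenever
$0<\eta\le1$ and $C\le\eta/\epsilon\le\eta^{-c}$, some $D_0\in\cL$
satisfies
\[
  \comp\big(\cL(D_0,\eta),\epsilon\big)\ge(\eta/\epsilon)^{4-\nu}.
\]
This holds even if $\mu$, $f$ and all but one entry of $\sigma$ are
known exactly.
\end{theorem}

\begin{remark}
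Taking $\epsilon=\eta^{1+c}$ shows that for $d\ge4$, Theorem
\ref{thm:upper} becomes false if the exponent four is replaced by any
smaller number.
\end{remark}

Fix $L\ge1$, let $k$ be a large integer, and put
\[
  Q\defeq k^{2^L},\qquad K_i\defeq Q^{1-2^{-i}}\quad(0\le i\le L),
  \qquad K\defeq K_L.
\]
The ratios $K_i/K_{i-1}$ are integers, $K_0=1$, and
$K_i^2/K_{i-1}=Q$. The unknown data will be a table of signs
$\omega\colon\Z/K^2\Z\to\{-1,1\}$, whose mean we denote by $\bar\omega$.

The following program selects one of $K$ table entries by nested
reservoir sampling \citep{vitter}. A Lipschitz flow cannot erase a
register quickly, so the program only ever adds to its registers.

\begin{definition}[Nested single term program]
\label{def:program}
The integer registers $R_0,\ldots,R_L$ and the accumulator $\Sigma$
start at zero. The \emph{addresses} are $A_i\defeq R_i+\cdots+R_L \bmod
K^2$. Each operation uses a fresh uniform variable $U$ on $[0,1)$.

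A \emph{run of level $0$} is one \emph{draw}. It adds $\lfloor
K^2U\rfloor$ to $R_0$, and its \emph{value} is the new $\omega(A_0)$.

A \emph{run of level $i\ge1$} has rounds $j=1,\ldots,K_i/K_{i-1}$. Round
$j$ is a run of level $i-1$ followed by a \emph{toss}. The toss sets
$\chi\defeq\mathbf 1\{U<1/j\}$, adds
\begin{equation}
  -K_{i-1}(j\chi-1)\big(\omega(A_{i-1})-\omega(A_i)\big)
  \label{eq:toss}
\end{equation}
to $\Sigma$, and then adds $\chi\cdot(R_{i-1}\bmod K^2)$ to $R_i$.

The program consists of $K$ runs of level $L$.
\end{definition}

Each increment \eqref{eq:toss} has conditional mean zero and involves
only two entries of $\omega$. Nevertheless, $\Sigma$ detects the mean of
the whole table.

\begin{lemma}
\label{lem:program}
The final value of $\Sigma$ is congruent modulo $K$ to the sum of the
values of the $K^2$ draws. Consequently,
\begin{equation}
  \E\sin(2\pi\Sigma/K)
  =\operatorname{Im}\big(\cos(2\pi/K)
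     +\mathrm i\,\bar\omega\sin(2\pi/K)\big)^{K^2}.
  \label{eq:char}
\end{equation}
\end{lemma}

\begin{proof}
We claim that over a run of level $i$, the increment of $\Sigma$ is the
sum of the values drawn, minus the final value of $K_i\omega(A_i)$. This
is clear for $i=0$. For $i\ge1$, let $x_j'$ be $\omega(A_{i-1})$ just
before toss $j$, let $x_j$ be $\omega(A_i)$ just after it, and let $x_0$
be the initial $\omega(A_i)$. Runs of lower level leave $A_i$ unchanged,
and a toss with $\chi=1$ replaces $A_i$ by $A_{i-1}$. Hence
$x_j=x_{j-1}+\chi(x_j'-x_{j-1})$, and
\[
  jx_j-(j-1)x_{j-1}=x_j'+(j\chi-1)(x_j'-x_{j-1}).
\]
By the induction hypothesis, round $j$ increases $\Sigma$ by the sum of
its values minus $K_{i-1}$ times the right hand side. Summing over $j$
proves the claim. The case $i=L$ gives the congruence. The addresses
drawn are independent and uniform, which gives \eqref{eq:char}.
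\end{proof}

The nesting serves to keep large increments rare. An increment of size
$K_i$ takes time about $K_i^2$ at unit volatility, and there are
$K^2/K_{i-1}$ of them. Every level therefore takes the same time $K^2Q$.

\begin{proposition}
\label{prop:embed}
Fix $L$, and put $\Lambda\defeq K^{6(L+5)}$. There is $c_1>0$ such that
the following holds for large $k$, with $\zeta\defeq c_1(Q\log
k)^{-1/2}$. There are $\frac18$-Lipschitz coefficients
$\bar\mu,\bar\sigma\colon\R^3\to\R^3$, with $|\bar\mu|\le1$ and
$|\bar\sigma|\le\frac18$, and $\frac12\Lambda$-Lipschitz functions
$g_\omega\colon\R^3\to[-1,1]$, such that:
\begin{enumerate}[(i)]
\item $\bar\mu$ and $\bar\sigma$ do not depend on $\omega$. The solution
$\bar X$ of their SDE, started at $0$, has first coordinate $t/2$. Both
$\bar\sigma(x)$ and $g_\omega(x)$ vanish for $x_1\le1/4$.
\item $g_\omega(x)$ depends on at most two entries of $\omega$, whose
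positions are determined by $x$.
\item Uniformly in $\omega$,
\[
  \Phi(\omega)\defeq
  \E\sin\Big(\frac1\zeta\int_0^1g_\omega(\bar X_t)\ud B_t\Big)
  =\E\sin(2\pi\Sigma/K)+O(K^{-2}).
\]
\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{app:embed}. The next lemma is an
averaging argument in the manner of \citet{bakhvalov}.

\begin{lemma}
\label{lem:average}
There is $c_2>0$ such that the following holds for large $k$. Let
$N\ge1$ and $p_1,\ldots,p_N\ge p_*>0$. Suppose that an algorithm
estimates $\sum_lp_l\Phi(\omega^l)$ and, for every input, reads at most
$NK^2/4$ entries of the tables $\omega^1,\ldots,\omega^N$ in
expectation. Then its root mean square error is at least $c_2p_*\sqrt N$
for some input.
\end{lemma}

\begin{proof}
Let all entries be independent uniform signs, and write
\[
  \Phi(\omega)=e^{-2\pi^2}\sin(2\pi K\bar\omega)+e(\omega).
\]
Taking the logarithm of the power in \eqref{eq:char} shows that
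$e(\omega)\to0$ as $k\to\infty$, uniformly for bounded $K\bar\omega$.
Since $|e|\le2$ and $\E(K\bar\omega)^2=1$, we have $\E e(\omega)^2\to0$.

Let $\cT$ be generated by the random numbers of the algorithm and the
answers it receives. Given $\cT$, the unread entries are still
independent and uniform. Call a table \emph{open} if at least half of it
is unread. The expected number of open tables is at least $N/2$. For an
open table and $q\in\{1,2\}$,
\[
  \big|\E[e^{2\pi\mathrm iqK\bar\omega}\mid\cT]\big|
  \le\cos(2\pi q/K)^{K^2/2}\le e^{-\pi^2},
\]
and so $\var(\sin(2\pi K\bar\omega)\mid\cT)\ge1/4$. Using
$\var(V+W)\ge\frac12\var(V)-\E W^2$, the average mean square error is at
least
\[
  p_*^2\sum_{l=1}^N\E\,\var\big(\Phi(\omega^l)\mid\cT\big)
  \ge p_*^2N\big(e^{-4\pi^2}/16-\E e(\omega)^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Padding with zeros, we may take $d=4$ and $m=1$. For $\eta\le1/\Lambda$,
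the models
\begin{equation}
  \mu=(\bar\mu,0),\qquad \sigma=(\bar\sigma,\eta g_\omega),\qquad
  f(x)=\eta\zeta\sin\big(x_4/(\eta\zeta)\big)
  \label{eq:hard}
\end{equation}
belong to $\cL(D_0,\eta)$, where $D_0$ has $0$ in place of $g_\omega$.
They satisfy $I(D)=\eta\zeta\Phi(\omega)$, and one evaluation can be
answered by reading two entries. Lemma \ref{lem:average} with $N=1$
shows that error $\epsilon<c_2\eta\zeta$ requires cost at least $K^2/8$.

Choose $L$ with $2^{2-L}<\nu$. Put $u\defeq\eta/\epsilon$, and let $k$
be the largest integer with $c_2\zeta>1/u$. For large $u$ we have
$cu^2/\log u\le Q\le u^2$, and therefore
$K^2=Q^{2-2^{1-L}}\ge8u^{4-\nu}$. Finally, $\Lambda\le u^{12(L+5)}$, so
$\eta\le1/\Lambda$ holds when $u\le\eta^{-1/(12(L+5))}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Unbiased estimators and attainable rates}
\label{sec:cons}

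When $D$ and $D_0$ are driven by the same Brownian motion, the
difference of their payoffs has variance $O(\eta^2)$. In general, no
unbiased estimator attains this variance at bounded cost.

\begin{corollary}
Let $d\ge4$. There is $c>0$ such that for every small $\eta$, some
$D_0\in\cL$ has the following property. Any estimator that is unbiased
on $\cL(D_0,\eta)$, with variance at most $v\eta^2$ where $v\ge1$, has
cost at least $\eta^{-c}/(2v)$.
\end{corollary}

\begin{proof}
An average of $\lceil v\eta^{-2c}\rceil$ copies has error at most
$\eta^{1+c}$. By Theorem \ref{thm:lower} with $\nu=1$, its cost is at
least $\eta^{-3c}$.
\end{proof}

After rescaling, the two theorems become statements about It\^o
integrals of irregular functions. Let $X$ have known coefficients $\mu$
and $\sigma$ as in $\cL$, and consider
\[
  \E f\Big(\int_0^1g(X_t)\,\ud B_t\Big).
\]
The unknown functions $g\colon\R^d\to\R^{1\times m}$ and
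$f\colon\R\to\R$ are bounded by $1$, with $f$ being $1$-Lipschitz and
$|g(x)-g(y)|\le|x-y|^\gamma$. Let $N_\gamma(\epsilon)$ be the cost of
error $\epsilon$, counted in evaluations of $g$ and $f$, in the worst
case over $\mu$ and $\sigma$.

\begin{corollary}
\label{cor:holder}
Let $\nu>0$.
\begin{enumerate}[(i)]
\item For every $\gamma\in(0,1]$ and $\epsilon\le1$, we have
$N_\gamma(\epsilon)\le C\epsilon^{-4-\nu}$.
\item If $d\ge3$ and $\gamma$ is small enough, depending on $\nu$, then
$N_\gamma(\epsilon)\ge\epsilon^{-4+\nu}$ for all small $\epsilon$.
\end{enumerate}
In particular, for $d\ge3$ and small $\gamma$ there are no unbiased
estimators whose variance and cost are bounded uniformly over these
problems.
\end{corollary}

\begin{proof}
For (i), put $\rho\defeq\epsilon^{1/\gamma}$ and
$\eta\defeq\rho/\epsilon$. The function $g^\rho$ in \eqref{eq:smooth} is
within $C\epsilon$ of $g$, and $\eta g^\rho$ is $C$-Lipschitz. Append to
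$X$ the coordinate $z=\eta\int g^\rho(X)\ud B$, and use the payoff $\eta
f(z/\eta)$. This model is within $\eta$ of the one with $g=0$ and $f=0$.
Apply Theorem \ref{thm:upper} with accuracy $\eta\epsilon=\rho$ and with
$\gamma\nu$ in place of $\nu$.

For (ii), put $u\defeq\Lambda^{-\gamma}/2$. The functions $g=ug_\omega$
and $f(z)=u\zeta\sin(z/(u\zeta))$ are admissible. By Lemma
\ref{lem:average}, any error below $c_2u\zeta$ requires cost
$K^2/8=Q^{2-2^{1-L}}/8$. Since $u\zeta\ge
cQ^{-1/2-6(L+5)\gamma}(\log k)^{-1/2}$, it remains to take $L$ large and
then $\gamma$ small. Averages of unbiased estimators with bounded
variance and cost would give $N_\gamma(\epsilon)=O(\epsilon^{-2})$.
\end{proof}

Finally, we return to the class $\cL$ without a known model. By
Proposition \ref{prop:drift}, the rate of Lipschitz integration is
attained up to logarithms if $\sigma$ is known. In high dimensions, this
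fails if $\sigma$ has to be evaluated.

\begin{theorem}
\label{thm:global}
Let $d\ge5$, $m\ge1$ and $a_d\defeq125/(126d-498)$. Every algorithm with
cost at most $n\ge2$ on $\cL$ has error at least
\[
  c\,n^{-1/2-a_d}(\log n)^{-1/2}.
\]
For $d\ge499$ we have $a_d<1/d$.
\end{theorem}

\begin{proof}
We may take $m=1$. Let $L=2$, so that $Q=k^4$ and $K=k^3$, and put
$\eta\defeq1/\Lambda=k^{-126}$. Add to \eqref{eq:hard} the coordinates
$x'\in\R^{d-4}$, with zero drift. Their diffusion coefficients are fixed
$\frac18$-Lipschitz tent functions of $x_1$, with disjoint supports in
$[0,1/4]$. From time $1/2$ on, these coordinates equal a nondegenerate
Gaussian vector $X'$. Its law does not depend on $k$, and it is
independent of the later increments of $B$.

Choose $N\asymp\eta^{4-d}$ points $y_l$ in $[0,1]^{d-4}$ at mutual
distances at least $24\eta$, and give each its own table $\omega^l$. Put
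\[
  \phi_l(x')\defeq\min\Big\{1,\Big(3-\frac{|x'-y_l|}{4\eta}\Big)_+\Big\},
  \qquad
  \psi_l(x')\defeq\frac12\Big(1-\frac{|x'-y_l|}{8\eta}\Big)_+.
\]
In \eqref{eq:hard}, replace $g_\omega$ by $\sum_l\phi_lg_{\omega^l}$ and
multiply $f$ by $\sum_l\psi_l$. The resulting model belongs to $\cL$,
and one evaluation involves at most two table entries. Since $\phi_l=1$
wherever $\psi_l>0$,
\[
  I(D)=\eta\zeta\sum_{l=1}^Np_l\Phi(\omega^l),\qquad
  p_l\defeq\E\psi_l(X')\ge c/N.
\]
By Lemma \ref{lem:average}, cost at most $n_k\defeq NK^2/8\asymp
k^{126d-498}$ forces an error of at least
\[
  c\,\eta\zeta N^{-1/2}\ge c\,n_k^{-1/2}k^{-125}(\log k)^{-1/2}.
\]
Take the smallest admissible $k$ with $n_k\ge n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:disc}

For Lipschitz SDEs, errors in the drift and in the diffusion coefficient
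behave differently under Monte Carlo correction. Both produce a
correction with variance $O(\eta^2)$. The first can be removed at a cost
quadratic in $\eta/\epsilon$, up to logarithms, while for the second the
worst case exponent is four when $d\ge4$. The lower bound covers
stratification, randomised quasi-Monte Carlo, adaptive time steps and
the dependent randomisations of \citet{vihola}. It holds with a single
Brownian motion, so it is unrelated to L\'evy areas.

The upper bound counts evaluations only. The scheme does extensive
computations with the known model, has a small bias, and is not proposed
as a practical method. The hard instances are degenerate and have
oscillating payoffs, so they say little about any particular smooth or
elliptic model.

Three questions are not settled here. The lower bound approaches the
exponent four when $\eta/\epsilon$ is a small power of $1/\eta$, and we
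do not determine the complexity at $\epsilon=\eta^a$ for each fixed
$a>1$. We do not know the best exponent for $d\le3$. Theorem
\ref{thm:global} separates SDEs from integration, but does not identify
the optimal rate on $\cL$, and we have not tried to optimise its
numerical constants.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma \ref{lem:levels}}
\label{app:levels}

We first record a derivative bound. Under Condition \ref{cond:level}, the
functions $u_k(y,z)\defeq\E[F(G_T,Z_T)\mid G_k=y,Z_k=z]$ satisfy
\begin{equation}
  |\partial_z^\alpha u_k|\le C_\alpha\rho^{1-|\alpha|},
  \qquad|\alpha|\ge1.
  \label{eq:deriv}
\end{equation}
Indeed, the recursion for $Z/\rho$ has coefficients whose derivatives of
each positive order are bounded by a constant. Each derivative of
$Z/\rho$ with respect to its starting point solves a linear recursion,
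forced by products of derivatives of lower order. Burkholder's
inequality, Gronwall's lemma and induction on the order bound all their
moments. The chain rule then gives \eqref{eq:deriv}. The same argument
applies if the $\xi_k$ are Gaussian.

Fix a smooth, compactly supported $\phi\ge0$ with
$\sum_{l\in\Z^d}\phi(\cdot-l)=1$, and put
\begin{equation}
  g^\rho(x)\defeq\sum_{l\in\Z^d}g(\rho l)\phi(x/\rho-l).
  \label{eq:smooth}
\end{equation}
For Lipschitz $g$, we have $|g^\rho-g|\le C\rho$ and $|\partial^\alpha
g^\rho|\le C_\alpha\rho^{1-|\alpha|}$ for $|\alpha|\ge1$. Only boundedly
many terms contribute near any point.

For $i\ge1$, let $(\mu_i,\sigma_i,f_i)$ be $D$ smoothed at scale
$\rho_i$. For $i\ge0$, let $W^i$ solve the recursion of Condition
\ref{cond:level} with the coefficients
\begin{equation}
  \mu_i(y+z)-\mu_0(y)\qquad\text{and}\qquad\sigma_i(y+z)-\sigma_0(y),
  \label{eq:dev}
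\end{equation}
and put $Y_i\defeq f_i(G_T+W^i_T)$. Then $W^0=0$, so $I_0\defeq\E Y_0$
is known. The coefficients \eqref{eq:dev} are $C$-Lipschitz in $z$ and
bounded by $C(\eta+|z|)$, and consecutive ones differ by at most
$C\rho_i$. Burkholder's inequality and Gronwall's lemma give, for all
$q\ge2$,
\begin{equation}
  \E\max_k|W^i_k|^q\le C_q\eta^q,\qquad
  \E|Y_i-Y_{i-1}|^q\le C_q\rho_i^q.
  \label{eq:mom}
\end{equation}

Next we check that $|\E Y_J-I(D)|\le C\epsilon$. Removing the restarts
changes $\E Y_J$ by at most $Ch$. Without them, $G+W^J$ is the Euler
scheme for $(\mu_J,\sigma_J)$ with increments $\sqrt h\xi_k$, perturbed
by at most $Ch^2$ in each step. Removing this perturbation costs $Ch$.
Now replace the $\xi_k$ one at a time by standard Gaussian vectors. The
first two moments agree, so by a third order Taylor expansion and the
argument for \eqref{eq:deriv}, the total change is at most
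$CTh^{3/2}\rho_J^{-2}\le C\epsilon$. The resulting scheme is within
$C(\sqrt h+\rho_J)$ of $X_1$ in $L^2$.

It remains to truncate. Let $\tau$ be a smooth, compactly supported
function with $\tau(x)=x$ on $[-1,1]$. Let $Z^i$ be the pair
$(W^i,W^{i-1})$, or just $W^1$ if $i=1$, with each entry $x$ of
\eqref{eq:dev} replaced by $\lambda\eta\,\tau(x/(\lambda\eta))$. Let
$F_i$ be the difference of the two payoffs, truncated in the same way at
$\lambda\rho_i$. The truncation levels are at least $\rho_i$, so the
derivative bounds are preserved and Condition \ref{cond:level} holds. By
\eqref{eq:mom} with large $q$, we have $F_i(G_T,Z^i_T)=Y_i-Y_{i-1}$
outside an event of probability at most $C\lambda^{-q}\le C\epsilon^2$.
Both sides are bounded, and summing over $i$ completes the proof.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition \ref{prop:level}}
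\label{app:level}

Let $r_0\defeq r(y,z,\xi)/w$. Then $M=M^\circ S_{r_0}$, where $M^\circ$
is defined like $M$, with $r(y,z+wv,\xi)-r(y,z,\xi)$ in place of
$r(y,z+wv,\xi)$. The vector $r_0$ is $O(a\sqrt h)$, and its mean over
$\xi$ is $O(ah)$. Since $w\le\rho$, the other Taylor coefficients of
$v\mapsto r(y,z+wv,\xi)/w$ are $O(\sqrt h)$, with means $O(h)$. The
matrices are fixed polynomials in these coefficients, and equal $\Id$
when the coefficients vanish. Hence
\begin{equation}
\begin{aligned}
  \|M-\Id\|&\le Ca\sqrt h, & \|\E_\xi M-\Id\|&\le Ca^2h,\\
  \|M^\circ-\Id\|&\le C\sqrt h, & \|\E_\xi M^\circ-\Id\|&\le Ch.
\end{aligned}
\label{eq:M}
\end{equation}
If a random matrix $A$ satisfies $\|A-\Id\|\le x\le1$ and $\|\E
A-\Id\|\le x^2$, then expanding the norm gives
\begin{equation}
  \E\|\ell A\|^q\le(1+Cx^2)\|\ell\|^q,\qquad q\in\{2,4\}.
  \label{eq:growth}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:bridge}]
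Write $M_1\cdots M_j=\Id+\sum_{i=0}^{j-1}M_1\cdots M_i(M_{i+1}-\Id)$. By
the Markov property,
\begin{equation}
  \Psi_j(y')=\Id+\sum_{i=0}^{j-1}\sum_x\Psi_i(x)\,q_{i,x}A_{i,x},
  \label{eq:volterra}
\end{equation}
where
\[
  q_{i,x}\defeq\P(G_i=x\mid G_j=y'),\qquad
  A_{i,x}\defeq\E[M_{i+1}-\Id\mid G_i=x,G_j=y'].
\]
Each $A_{i,x}$ can be computed from $C$ evaluations.

Let $\kappa_{i,x}$ be the relative entropy of the law of $\xi_{i+1}$
given $G_i=x$ and $G_j=y'$, with respect to the uniform law. By
\eqref{eq:M} and Pinsker's inequality,
\[
  q_{i,x}\|A_{i,x}\|\le\pi_{i,x}\defeq
  Cq_{i,x}\big(a^2h+a\sqrt{h\kappa_{i,x}}\big).
\]
The numbers $\pi_{i,x}$ are known. Conditioning the path
$(\xi_i,G_i)_{i\le j}$ on $G_j=y'$ has relative entropy
$-\log\P(G_j=y')$, which is at most $H$ by \eqref{eq:minor}. The chain
rule for relative entropy gives $\sum_{i,x}q_{i,x}\kappa_{i,x}\le H$. By
the Cauchy--Schwarz inequality,
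\[
  \sum_{i,x}\pi_{i,x}\le C\big(a^2\delta+a\sqrt{\delta H}\big)\le\frac12
\]
if $c_0$ is small.

We solve \eqref{eq:volterra} by the random walk method of von Neumann
and Ulam \citep{forsythe-leibler}. With probability $\pi_{i,x}$, estimate
$\Psi_i(x)$ recursively by $\tilde\Psi$, and return
$\Id+\tilde\Psi\,q_{i,x}A_{i,x}/\pi_{i,x}$. With the remaining
probability, return $\Id$. This is unbiased, by induction on $j$. The
depth of the recursion is at least $l$ with probability at most
$2^{-l}$, and the norm of the output is at most one plus the depth. The
cost and the second moment are therefore bounded. Let $\hat\Psi$ be the
average of $\lceil1/\delta\rceil$ independent copies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Consider a full path $(\xi_j,G_j)_{j\le n}$ in the block. Let $b_j$ be
the sum $\sum_{i\le j}r(G_{i-1},z,\xi_i)/w$, stopped at the first time
$\theta$ when its norm exceeds $1/2$. Then $|b_j|\le1$. Its total drift
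is at most $Ca\delta\le1/4$. For small $c_0$, Azuma's inequality gives
\[
  \P(\theta\le n)\le Ce^{-c/(a^2\delta)}\le Ce^{-H}\le Ca^{-4}.
\]

Put $\ell_j\defeq\ell M_1\cdots M_jS_{-b_j}$. Then
$\ell_j=\ell_{j-1}S_{b_{j-1}}\tilde M_jS_{-b_{j-1}}$, where $\tilde
M_j=M_j^\circ$ for $j\le\theta$ and $\tilde M_j=M_j$ afterwards. The
shifts are uniformly bounded. By \eqref{eq:M}, \eqref{eq:growth} and
$a^2\delta\le1$, we have $\E\|\ell_j\|^4\le C\|\ell\|^4$. The same two
estimates and the Cauchy--Schwarz inequality give
\[
  \E\|\ell_j\|^2-\E\|\ell_{j-1}\|^2
  \le Ch\,\E\|\ell_{j-1}\|^2
   +Ca^2h\,\E\big[\|\ell_{j-1}\|^2\mathbf 1\{\theta<j\}\big]
  \le Ch\|\ell\|^2.
\]
Hence $\E\|\ell_n\|^2\le(1+C\delta)\|\ell\|^2$.

Now take the path conditioned on $G_n=y'$, and independent of $\hat\Psi$
given $y'$. The pair $(b_n,\ell_n)$ represents $\ell\Psi_n(y')$. With
$e\defeq\ell(\hat\Psi-\Psi_n(y'))$, the pair $(b_n,\ell_n+eS_{-b_n})$
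represents $\ell\hat\Psi$, by \eqref{eq:perturb}. Given $y'$, the vector
$e$ has mean zero and is independent of the path. Averaging over
$\hat\Psi$ and $y'$,
\[
  \E\varphi(\ell\hat\Psi)\le\E\|\ell_n\|^2+\E\|eS_{-b_n}\|^2
  \le(1+C\delta)\|\ell\|^2.
\]
The representation used by the algorithm loses at most a further factor
$1+\delta$.
\end{proof}

We can now prove the proposition. There are at most $2/\delta$ blocks,
so the cost is at most $C\delta^{-2}\le C\lambda^8H^2(\eta/\rho)^4$. By
Lemma \ref{lem:stable}, $\E\|\ell\|^2\le C$ at all times.

Let $U_k(y,z)\in\cP$ be the Taylor polynomial at $0$ of $v\mapsto
u_k(y,z+wv)$. Then $\Delta=\ell U_T(y,z)$ and $\|U_T\|\le C\lambda\rho$,
which bounds $\E\Delta^2$.

For the bias, note that by \eqref{eq:deriv} the Taylor remainder and its
first $p$ derivatives are $O(\lambda^{-p})$ on the unit ball. We also
have $u_{k-1}(y,z)=\E[u_k(G_k,z+r(y,z,\xi_k))\mid G_{k-1}=y]$, and
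$|r_0|\le1$. The chain rule gives
\begin{align}
  U_{k-1}(y,z)&=\E[M(y,z,\xi_k)U_k(G_k,z)\mid G_{k-1}=y]
     +O(\lambda^{-p}),\label{eq:T1}\\
  U_k(y,z+wb)&=S_bU_k(y,z)+O(\lambda^{-p}),\qquad|b|\le1.\label{eq:T2}
\end{align}
Consider a block starting at time $k$. By \eqref{eq:growth},
$\E\|M_1\cdots M_j\|\le C$ for $j\le n$. Iterating \eqref{eq:T1} gives
\[
  U_k(y,z)=\E\big[\Psi_n(y')U_{k+n}(y',z)\big]+O(n\lambda^{-p}).
\]
Combine this with \eqref{eq:T2}, the representation property and the
unbiasedness of $\hat\Psi$. We obtain
\[
  \E\big[\ell'U_{k+n}(y',z+wb)\;\big|\;y,z,\ell\big]
  =\ell U_k(y,z)+O(n\lambda^{-p}\|\ell\|).
\]
Summing over the blocks, $|\E\Delta-u_0(0,0)|\le CT\lambda^{-p}\le
C\epsilon^2$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition \ref{prop:embed}}
\label{app:embed}

Put $P\defeq K^6$. Constants in this proof depend only on $L$. The three
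coordinates of $\bar X$ will be a clock, a source of random numbers, and
a memory holding all the registers.

\subsection*{Time slots}
The program consists of $K^2/K_{i-1}$ operations of level $i$, for
$i=0,\ldots,L$, in a fixed order. Here $K_{-1}\defeq1$, and the
operations of level $0$ are the draws. Divide $[1/2,1]$ into consecutive
slots, one for each operation, where a slot of level $i$ has length
\[
  \tau_i\defeq\frac{K_{i-1}}{2(L+1)K^2}\ge cK^{-2}.
\]
In a slot $[t_0,t_0+\tau]$, write $u\defeq2(t-t_0)/\tau\in[0,2]$. Each
coefficient below vanishes outside the half slots on which it is
specified. It contains a factor $\sin(\pi u)$, and so is continuous in
$t$.

\subsection*{Random numbers}
In the first half of each slot, put
\[
  V(t)\defeq P^{1-5(u-\sin(2\pi u)/(2\pi))},\qquad
  s(t)\defeq\sqrt{-V'(t)}
   =\Big(\frac{20V(t)\log P}{\tau}\Big)^{1/2}\sin(\pi u).
\]
Thus $V$ decreases from $P$ to $P^{-4}$. Let
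$\Theta_t\defeq\int_0^ts\,\ud B$. The variable $U$ of an operation is
$\{\Theta_t\}$ at the middle of its slot.

Given the past, $U$ has a wrapped normal density with variance at least
$P/2$, and this density is $1+O(1/P)$. The joint law of all these
variables is therefore within $CK^2/P$ in total variation of the law of
independent uniforms.

Each operation uses $U$ through a periodic step function, which is
either $\lfloor K^2\{x\}\rfloor$ or $\mathbf 1\{\{x\}<1/j\}$. Let $E$ be
the event that every $U$ is at distance at least $1/P$ from the jumps of
its step function. Then $\P(E^c)\le CK^4/P=CK^{-2}$. In each slot, let
$\phi$ be the step function, linearly interpolated within $1/P$ of its
jumps.

\subsection*{Registers}
We store the registers in the number $R=\sum_{l=0}^LP^{-l}R_l$. They
never exceed $K^4$. Consider all such numbers with $R_l\in[0,K^4]$,
where $R_0,\ldots,R_i$ are integers and the later $R_l$ are real. Two of
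them with different $(R_0,\ldots,R_i)$ are at least $P^{-i}/2$ apart,
since $K^4/(P-1)\le1/2$. Hence $R_i\bmod K^2$ extends to a
$2K^2P^i$-Lipschitz function $d_i\colon\R\to[0,K^2]$ of $R$. Put
$d_{-1}\defeq1$.

In the second half of a slot of level $i$, let
\[
  \frac{\ud R}{\ud t}=\beta(t,\Theta_t,R),\qquad
  \beta(t,x,R)\defeq
  \frac{4\sin^2(\pi u)}{\tau_i}\,P^{-i}\phi(x)\,d_{i-1}(R).
\]
During this time $\Theta$ is constant, and $d_{i-1}(R)$ stays constant
while only $R_i$ moves. By uniqueness and induction over the slots, on
$E$ the process $R$, started at $0$, performs exactly the register
updates of Definition \ref{def:program}.

The function $s$ is bounded by $K^7$ and is $K^7$-Lipschitz. The
function $\beta$ is bounded by $CK^4$, and its Lipschitz constants in
$t$, $x$ and $R$ are at most $CK^6$, $CK^4P$ and $CK^4/P$. It follows
that for large $k$, the process
\[
  \bar X_t\defeq\big(t/2,\;P^{-2}\Theta_t,\;P^{-4}R(t)\big)
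\]
solves an autonomous SDE with the required bounds. Its coefficients do
not depend on $\omega$.

\subsection*{The integrand}
For $R\in\R$, take the integer nearest to $P^LR$. Read its last $L+1$
digits in base $P$ as $R_0,\ldots,R_L$, and compute the addresses $A_i$
from them. Put
\[
  e_i(R)\defeq\omega(A_i)\big(1-2\operatorname{dist}(P^LR,\Z)\big).
\]
This function is $2P^L$-Lipschitz, and each of its values involves one
entry of $\omega$.

Let $F_j(v,x)\defeq\P(\{x+\sqrt v\,\mathcal N\}<1/j)$, where $\mathcal
N$ is standard normal. In the first half of the slot of toss $j$ in a
run of level $i$, put
\[
  \tilde g_\omega(t,x,R)\defeq-jK_{i-1}\big(e_{i-1}(R)-e_i(R)\big)\,
    s(t)\,\partial_xF_j(V(t),x).
\]
The function $F_j$ solves the heat equation and $V'=-s^2$, so
$F_j(V(t),\Theta_t)$ is a martingale, as in the embedding of
\citet{bass}. By It\^o's formula, the integral of $s\,\partial_xF_j\,\ud
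B$ over the slot is
\[
  F_j(P^{-4},\Theta_{t_0+\tau/2})-F_j(P,\Theta_{t_0}).
\]
On $E$ this equals $\chi-1/j+O(1/P)$. Since $R$ is constant in the first
half of the slot, comparison with \eqref{eq:toss} gives
\begin{equation}
  \int_0^1\tilde g_\omega(t,\Theta_t,R(t))\,\ud B_t
  =\Sigma+O(K^3/P)\qquad\text{on }E.
  \label{eq:sigma}
\end{equation}

Differentiating the Gaussian kernel shows that $W(v,x)\defeq\sqrt
v\,\partial_xF_j(v,x)$ satisfies
\[
  |W|\le1,\qquad|v\,\partial_vW|\le C,\qquad|\partial_xW|\le Cv^{-1/2}.
\]
Using $jK_{i-1}\le K_i$ and $K_i^2/K_{i-1}=Q$, we obtain
\[
  |\tilde g_\omega|\le CK_i\sqrt{\log P/\tau_i}\le CK\sqrt{Q\log k}.
\]
We may therefore choose $c_1$ so that
\[
  g_\omega(x)\defeq\frac{2\pi\zeta}{K}\,
  \tilde g_\omega(2x_1,P^2x_2,P^4x_3)
\]
is bounded by $1$. Its Lipschitz constants in $x_1$, $x_2$ and $x_3$ are
at most $CK^2\log P$, $CP^4$ and $CP^{L+4}$. Their sum is below
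$P^{L+5}/2=\Lambda/2$ for large $k$.

Properties (i) and (ii) hold by construction. Property (iii) follows
from \eqref{eq:sigma}, the bound on $\P(E^c)$ and the total variation
bound above.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
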